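\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\env}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\idle}{\mathrm{idle}}

\title{Fair Multi-Stage Assignment:\\ The Limits of Additive Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-stage assignment problem, $n$ agents receive node-disjoint paths through $K$ stages, and consecutive stages are completely connected by edges of weight between $0$ and $M$. The envy of an assignment is the largest difference between two path costs. Vibulan, Dhamal and Jain showed how to obtain envy arbitrarily close to $2M$, and gave an instance on which nothing below $2M$ is possible. We show that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm improves the constant $2$, even on instances where fairness costs nothing. For every integer $M\ge2$ there is a (very large) constant $K$ for which it is NP-hard to distinguish instances that have an envy-free minimum cost assignment from instances in which every assignment has envy at least $2M-1$. Here $n$ is part of the input, and the weights are integer shortest-path distances. For integer weights and each fixed $M\ge2$, we further show that the best polynomial-time additive error for the minimax share is exactly $2M-1$, again unless $\mathrm{P}=\mathrm{NP}$. Finally, in the same setting, given that an envy-free minimum cost assignment exists, it is NP-hard to meet any fixed envy bound at an extra cost of $2M-1-\varepsilon$ per agent, for any fixed $\varepsilon>0$. Under that promise, a simple algorithm reaches envy at most $2M$ at an extra cost of at most $2M-1$ per agent.
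\end{abstract}

\section{Introduction}

Many production and transport plans move several jobs through the same sequence of stages, with each job occupying its own facility in each stage. Such a plan is a set of node-disjoint paths in a fully connected multi-stage (FCMS) graph, whose edge weights are the costs of moving between facilities. A plan of minimum total cost is easy to compute. When the jobs belong to different agents, however, that plan may put most of the cost on one of them.

Vibulan, Dhamal and Jain~\cite{VDJ} introduced the problem of reducing this disparity, which they call envy. Their \emph{DC-Balance} algorithm reaches envy at most $(2+\alpha)M$ for any $\alpha>0$, where $M$ is the largest edge weight. It adds $O(M\log(K/\alpha))$ per agent to the total cost on a graph with $K$ stages, and it approximates the minimax share within an additive term of the same order. They also give a two-agent instance in which every assignment has envy $2M$.

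That instance is unfair however it is solved, so it does not tell us what can be done when a fair plan exists. Consider a manufacturer who knows that one of the cheapest plans charges all clients exactly the same amount. Can the manufacturer efficiently find a plan with envy $M$, or even $1.99M$? If not, can it at least bound the envy while keeping the total cost close to the minimum? The NP-hardness results of~\cite{VDJ} leave both questions open. They separate zero envy from positive envy using weights that grow with the input, and give no gap proportional to $M$.

We show that this knowledge is of almost no use to an efficient algorithm. It is NP-hard to distinguish these most favourable instances from instances whose minimum envy is within one unit of the universal bound $2M$.

\subsection*{Our Contributions and Results}

Fix an integer $M\ge2$ and consider integer weights in $\{0,\dots,M\}$, with the number of agents $n$ part of the input. Call an instance \emph{ideal} if one of its minimum cost assignments has envy zero. Our lower bounds hold even if every stage has exactly $n$ nodes, every weight is a shortest-path distance, and $K$ is a sufficiently large constant depending on the other fixed parameters.

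\begin{itemize}[leftmargin=*]
\item We prove the following lower bounds on ideal instances.
\begin{itemize}[leftmargin=*]
\item It is NP-hard to find an assignment with envy at most $2M-2$, whatever its total cost [Theorem~\ref{thm:envy}].
\item It is NP-hard to find an assignment in which every agent pays at most the minimax share plus $2M-2$ [Theorem~\ref{thm:envy}].
\item For all fixed $B$ and $\varepsilon>0$, it is NP-hard to find an assignment with envy at most $B$ whose cost exceeds the minimum by at most $(2M-1-\varepsilon)n$ [Theorem~\ref{thm:cost}].
\end{itemize}
\item We show that these bounds are sharp for the minimax share and for cost, and sharp up to one unit for envy. A short swapping algorithm simultaneously achieves envy at most $2M$, additive error at most $2M-1$ for the minimax share and, on ideal instances, extra cost at most $(2M-1)n$ [Theorem~\ref{thm:alg}].
\item For unrestricted $M$ it follows that, unless $\mathrm{P}=\mathrm{NP}$, envy cannot be approximated in polynomial time within an additive $(2-\varepsilon)M$ for any fixed $\varepsilon>0$ [Corollary~\ref{cor:main}]. The constant $2$ of \emph{DC-Balance} is therefore optimal as an approximation guarantee.
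\end{itemize}

\section{Related Work}

The closest work is~\cite{VDJ}, from which we take the model, the fairness measures and the operation of swapping two path suffixes. Its Appendix~C gives an instance in which agents who share one long path pay $M$ to enter it and $M$ to leave it. We use the same effect. The new task is to make sharing among large groups of agents unnecessary in one case and unavoidable in the other, with the two cases hard to tell apart. Daneshvaramoli et al.~\cite{kserver} use related swaps to obtain fairness guarantees for the offline $k$-server problem.

Minimizing the cost of the longest of several disjoint paths is an older problem~\cite{LMS}. Its layered version with node weights is the multi-level bottleneck assignment problem. When arcs may be missing, Dokka and Goerigk~\cite{DG} rule out ratios below $u+1$ for $3u$ levels, and Bhaskar et al.~\cite{train} derive from their construction a nearly logarithmic lower bound for min-max disjoint paths. These results rely on forbidding transitions. In an FCMS graph a missing arc can be imitated by an edge of weight $M$, but an agent who uses that edge loses at most $M$. This direct translation therefore does not certify a gap above $M$. Bismuth, Segal-Halevi and Shapira~\cite{split} prove NP-hardness of exact number partitioning with a limited number of splittings; our agents split long paths in a similar way. Our conclusion is analogous to that of Charikar, Newman and Nikolov~\cite{CNN}, who show that set systems of discrepancy zero are hard to distinguish from those whose discrepancy has the largest possible order.

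The reduction uses several standard tools. It starts from Label Cover~\cite{ALMSS,AS,Raz,Feige} and its conflict graph~\cite{FGLSS}, and it encodes several equations in the digits of one integer, as in classical numerical reductions~\cite{GJ}. Composing a gadget in series to enlarge a gap also appears in~\cite{DG}. The property that we amplify is different: almost no agent can belong to a small group whose costs balance internally.

\section{Preliminaries}

An FCMS graph $\G$ has stages $V_1,\dots,V_K$ and an edge of nonnegative weight between every two nodes in consecutive stages. We write $M$ for the largest weight. The edges between two consecutive stages form a \emph{step}, and the \emph{tail} of an edge is its endpoint in the earlier stage. The graph is \emph{balanced} (BFCMS) if each stage has exactly $n$ nodes. An \emph{assignment} $S=\{P_1,\dots,P_n\}$ consists of $n$ node-disjoint paths, one for each agent, each having one node in every stage. We write $[r]=\{1,\dots,r\}$.

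\begin{definition}[Cost and Envy]
The cost $C(P)$ of a path is its total weight. An assignment has cost $C(S)=\sum_i C(P_i)$ and envy $\env(S)=\max_i C(P_i)-\min_i C(P_i)$.
\end{definition}

\begin{definition}[Minimax Share]
$\MMS(\G)=\min_S\max_{P\in S}C(P)$, where $S$ ranges over all assignments.
\end{definition}

We denote a minimum cost assignment by $S^*$. In a BFCMS graph it is obtained from a minimum weight perfect matching in each step.

\begin{definition}[Ideal Instance]
The graph $\G$ is ideal with value $T$ if $C(S^*)=nT$ and some assignment gives every agent cost exactly $T$. In this case $\MMS(\G)=T$.
\end{definition}

\begin{definition}[Metric Instance]
The graph $\G$ is metric if every edge is a shortest path between its endpoints, where edges may be traversed in either direction. Zero weights are allowed.
\end{definition}

Metric instances are of interest because full connectivity is justified in~\cite{VDJ} by filling in missing edges with shortest-path costs.

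\section{Approximating Fair Assignment}

We begin by stating the lower bounds. We then give the reduction and its analysis, followed by the algorithm that complements them.

\subsection{NP-Hardness of Approximating Envy, Minimax Share and Cost}

In the next two theorems, the input is an integer $T$ and a metric BFCMS graph whose weights lie in $\{0,1,\lceil M/2\rceil,M\}$ and whose largest weight is $M$.

\begin{theorem}\label{thm:envy}
For every integer $M\ge2$ there is a constant $K$ such that it is NP-hard to distinguish the following cases on graphs with $K$ stages.
\begin{description}[nosep]
\item[Yes:] The graph is ideal with value $T$.
\item[No:] In every assignment, some agent pays exactly $T$ and some agent pays at least $T+2M-1$.
\end{description}
\end{theorem}

\begin{theorem}\label{thm:cost}
For all integers $M\ge2$ and $B\ge0$ and every $\varepsilon\in(0,1]$, there is a constant $K$ such that it is NP-hard to distinguish the following cases on graphs with $K$ stages.
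\begin{description}[nosep]
\item[Yes:] The graph is ideal with value $T$.
\item[No:] Every assignment $S$ with $\env(S)\le B$ has $C(S)>nT+(2M-1-\varepsilon)n$.
\end{description}
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $\varepsilon>0$ and $c>0$. Unless $\mathrm{P}=\mathrm{NP}$, none of the following can be guaranteed in polynomial time on all ideal metric BFCMS graphs:
\begin{enumerate}[label=(\roman*),nosep]
\item $\env(S)\le(2-\varepsilon)M$;
\item $\max_{P\in S}C(P)\le\MMS(\G)+(2-\varepsilon)M$;
\item $\env(S)\le cM$ together with $C(S)\le C(S^*)+(2-\varepsilon)nM$.
\end{enumerate}
\end{corollary}

\begin{proof}
Choose an integer $M\ge\max\{2,2/\varepsilon\}$, so that $(2-\varepsilon)M\le2M-2$. On a Yes instance, an assignment satisfying (i) or (ii) is an easily checked certificate that the No case of Theorem~\ref{thm:envy} fails. An assignment satisfying (iii) does the same for Theorem~\ref{thm:cost}, applied with $B=\lceil cM\rceil$ and with $1$ in place of $\varepsilon$.
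\end{proof}

The idea of the proofs is as follows. Our graphs consist of long lanes, and passing a partly completed lane from one agent to another uses two edges of weight $M$. A group of $k$ agents connected by such handovers uses at least $2(k-1)$ of these edges. To stay noticeably below $2M$ per agent, the agents must therefore form small groups, each of which balances its costs internally. We first introduce a routing problem in which it is hard to decide whether such groups exist.

\subsection{Word Routing}

\begin{definition}[Word Routing]
An instance of depth $D$ over an alphabet $\Gamma$ consists of layers $L_0,\dots,L_D$, each with $N\ge2$ nodes, and a set of arcs from each layer to the next. Each \emph{source} $x\in L_0$ has a word $\omega(x)=\omega_1(x)\cdots\omega_D(x)\in\Gamma^D$, and each other node $v$ has a letter $\chi(v)\in\Gamma$. For every $j\in[D]$ we require
\begin{equation}\label{eq:consistent}
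\{\chi(v):v\in L_j\}=\{\omega_j(x):x\in L_0\}\quad\text{as multisets.}
\end{equation}
A path $v_0,\dots,v_D$ along arcs is \emph{faithful} if $\chi(v_j)=\omega_j(v_0)$ for all $j\in[D]$. The instance is \emph{solvable} if it has $N$ node-disjoint faithful paths.
\end{definition}

A team is a relaxation of a faithful path. Several sources pool their words, and only the total number of occurrences of each letter in each layer has to be correct. A few layers may be ignored altogether.

\begin{definition}[Team]
A $b$-team consists of a set $X_0$ of at most $b$ sources, a set $J\subseteq[D]$ of at most $b$ \emph{excused} layers, and a set $X_j\subseteq L_j$ for each $j\in[D]\setminus J$, such that:
\begin{enumerate}[label=(T\arabic*),nosep,leftmargin=*]
\item for $j\in[D]\setminus J$, the multisets $\{\chi(v):v\in X_j\}$ and $\{\omega_j(x):x\in X_0\}$ are equal;
\item if $j-1$ and $j$ both lie in $[D]\setminus J$, the arcs contain a perfect matching between $X_{j-1}$ and $X_j$.
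\end{enumerate}
Two teams are disjoint if they share no node of any layer, including $L_0$.
\end{definition}

\begin{lemma}\label{lem:teams}
For every integer $b\ge1$ and every $\delta\in(0,1)$, there are a constant $D$ and a fixed alphabet $\Gamma$ for which it is NP-hard to distinguish solvable word routing instances from those in which every family of pairwise disjoint $b$-teams contains at most $\delta N$ sources.
\end{lemma}

The proof has two parts. Appendix~\ref{app:base} shows that it is hard to find even a small fraction of certain faithful paths. Appendix~\ref{app:teams} composes that instance with itself over many rounds, in such a way that a small team can benefit from pooling in only a few of them.

\subsection{Construction of the Multi-Stage Graph}\label{sec:construction}

Take a word routing instance and integers $M\ge2$, $b\ge1$, $\Lambda\ge1$ and $h\ge0$. We build a BFCMS graph $\G$ with $n=N+h$ agents. Put $H=\lceil M/2\rceil$.

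\paragraph{Blocks and lanes.}
The stages are divided into consecutive \emph{blocks} $0,\dots,D$. Block $j$ has $n$ \emph{lanes}, each with one node in every stage of the block. There is one lane for each node of $L_j$, and we identify the lane with that node. The remaining $h$ lanes are \emph{idle}. The \emph{class} of a non-idle lane is its word if $j=0$ and its letter if $j\ge1$. The idle lanes of a block form one further class.

\paragraph{Windows.}
Let $\beta=b|\Gamma|^D+1$ and $p=D|\Gamma|$. Give the $p$ pairs $(j,a)\in[D]\times\Gamma$ the distinct lengths
\[
\ell(j,a)\in\{\Lambda,\Lambda\beta,\dots,\Lambda\beta^{p-1}\}
\]
in any fixed order. With $W=\Lambda\beta^p$, set
\[
\ell(0,\idle)=W,\qquad \ell(0,u)=W-\sum_{j=1}^D\ell(j,u_j)\quad\text{for }u\in\Gamma^D .
\]
All these lengths are positive multiples of $\Lambda$. The steps inside block $j$ are partitioned into intervals called \emph{windows}. There is one window of $\ell(j,c)$ steps for each $c$ for which $\ell(j,c)$ has been defined, even if class $c$ has no lanes. Thus the idle class has a window only in block $0$. The number of stages is
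\[
K=D+1+\sum_{j,c}\ell(j,c),
\]
which depends only on $D$, $\Gamma$, $b$ and $\Lambda$.

\paragraph{Weights.}
An edge inside a block is \emph{regular} if its endpoints lie on the same lane or both lie on idle lanes. Its \emph{nominal weight} is $1$ if its step belongs to the window of the class of its tail, and $0$ otherwise. An edge between two blocks is regular if its two lanes are joined by an arc of the routing instance or are both idle. Every edge between two blocks has nominal weight $H$.

Each regular edge receives its nominal weight, and each irregular edge receives weight $M$. The \emph{surcharge} of an edge is its weight minus its nominal weight. This is zero for regular edges and, since $M\ge2$, at least $1$ for irregular edges. Finally, put
\[
T=W+DH.
\]
Irregular edges exist because $N\ge2$, so the largest weight is $M$. Appendix~\ref{app:metric} checks that $\G$ is metric.

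\subsection{Analysis of the Construction}

Fix any assignment, and consider a step in the window of class $c$ in block $j$. All nodes are occupied, so the number of agents who move out of class $c$ in this step equals the number who move into it. Pair these agents arbitrarily, and call each pair a \emph{handover}. Do this in every step of every window. The handovers are the edges of a multigraph on the agents, and we call its connected components \emph{crews}.

Let $Q$ be a crew. Both agents of a handover are in the same crew. Hence the number of members of $Q$ on lanes of class $c$ stays constant throughout the window of $c$ in block $j$. Denote this number by $m_Q(j,c)$. Let $C(Q)$ be the total cost and $\Pi(Q)$ the total surcharge of the members of $Q$, and define the \emph{imbalance}
\[
\Delta(Q)=\sum_{j,c}m_Q(j,c)\,\ell(j,c)-|Q|\,W .
\]
Substituting the lengths of the windows in block $0$ gives
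\begin{equation}\label{eq:digits}
\begin{split}
\Delta(Q)={}&\sum_{(j,a)\in[D]\times\Gamma}\ell(j,a)\Big[m_Q(j,a)-\sum_{u\in\Gamma^D:\,u_j=a}m_Q(0,u)\Big]\\
&+W\Big[m_Q(0,\idle)+\sum_{u\in\Gamma^D}m_Q(0,u)-|Q|\Big].
\end{split}
\end{equation}

\begin{lemma}\label{lem:account}
The crews of any assignment $S$ satisfy the following.
\begin{enumerate}[label=(\alph*),nosep]
\item $C(Q)=|Q|\,T+\Delta(Q)+\Pi(Q)$, and $\Delta(Q)$ is a multiple of $\Lambda$.
\item $\sum_Q\Delta(Q)=0$, and hence $C(S)=nT+\sum_Q\Pi(Q)\ge nT$.
\item $\Pi(Q)\ge(2M-1)(|Q|-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In each step of the window of $c$ in block $j$, the edges used by $Q$ have total nominal weight $m_Q(j,c)$. The steps between blocks contribute $|Q|DH$. The total nominal weight is therefore $\Delta(Q)+|Q|(W+DH)$. Divisibility holds because $\Lambda$ divides $W$ and every window length.

(b) The sum of $m_Q(j,c)$ over all crews is the number of lanes of class $c$ in block $j$. By~\eqref{eq:consistent} and $n=N+h$, each bracket in~\eqref{eq:digits} sums to zero over the crews.

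(c) Both edges of a handover are irregular, since regular edges inside a block preserve the class. The edge that leaves the class has nominal weight $1$, and the edge that enters it has nominal weight $0$. Their surcharges add up to $2M-1$. No edge belongs to two handovers, and $Q$ contains at least $|Q|-1$ handovers because it is connected.
\end{proof}

\begin{lemma}\label{lem:yes}
If the routing instance is solvable, then $\G$ is ideal with value $T$.
\end{lemma}

\begin{proof}
Send $N$ agents through the lanes of the faithful paths, and keep the other $h$ agents on idle lanes. Only regular edges are used. An agent whose source has word $u$ pays $\ell(0,u)+\sum_j\ell(j,u_j)+DH=T$, and an agent on idle lanes pays $W+DH=T$. By Lemma~\ref{lem:account}(b), this assignment has minimum cost.
\end{proof}

Call a crew $Q$ \emph{tame} if $|Q|\le b$, $\Pi(Q)\le b$ and $\Delta(Q)=0$.

\begin{lemma}\label{lem:tame}
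For any assignment there are pairwise disjoint $b$-teams, one for each tame crew, such that the team of $Q$ has $\sum_{u\in\Gamma^D}m_Q(0,u)$ sources. If $h=0$, this number equals $|Q|$.
\end{lemma}

\begin{proof}
For each word $u$, there are exactly $\sum_Qm_Q(0,u)$ sources with that word. We can therefore partition the sources into sets $X_0(Q)$, where $X_0(Q)$ has $m_Q(0,u)$ sources with word $u$ for every $u$.

Let $Q$ be tame. Every $m_Q(j,c)$ lies between $0$ and $b$, so each bracket in the first line of~\eqref{eq:digits} has absolute value less than $\beta$. After division by $\Lambda$, these brackets are the coefficients of $1,\beta,\dots,\beta^{p-1}$, and the last bracket is the coefficient of $\beta^p$. If some bracket in the first line were nonzero, then $\Delta(Q)=0$ would force the nonzero one with the smallest exponent to be divisible by $\beta$. This is impossible. So all brackets in the first line vanish, and then the last one vanishes too. In particular $|X_0(Q)|\le|Q|\le b$, with $|X_0(Q)|=|Q|$ if $h=0$.

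Excuse layer $j\in[D]$ if a member of $Q$ uses an irregular edge inside block $j$ or between blocks $j-1$ and $j$. At most $\Pi(Q)\le b$ layers are excused. If $j$ is not excused, each member of $Q$ either follows one non-idle lane through all of block $j$ or stays on idle lanes. Let $X_j(Q)$ be the set of non-idle lanes followed in this way.

Exactly $m_Q(j,a)$ elements of $X_j(Q)$ have letter $a$, so the vanishing of the brackets gives (T1). If $j-1$ and $j$ are both unexcused, the members of $Q$ use regular edges between the two blocks. These edges match $X_{j-1}(Q)$ to $X_j(Q)$ along arcs, which gives (T2). Finally, a lane in $X_j(Q)$ is occupied entirely by a member of $Q$, so different crews give disjoint teams.
\end{proof}

We can now prove both theorems. In each proof we fix $b$, $\delta$ and $\Lambda$, take an instance from Lemma~\ref{lem:teams}, and apply the construction. Then $K$ is a constant and the reduction takes polynomial time. Lemma~\ref{lem:yes} gives the Yes case, so it remains to consider instances in which disjoint $b$-teams contain at most $\delta N$ sources.

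\begin{proof}[Proof of Theorem~\ref{thm:envy}]
Choose $b=4M^2$, $\delta=1/2$, $\Lambda=2M$ and $h=KN$. This is well defined because $K$ does not depend on $h$. Consider any assignment. Only $KN<n$ nodes lie on non-idle lanes, so some agent visits none of them. That agent pays exactly $T$.

Suppose that every agent pays at most $T+2M-2$. By Lemma~\ref{lem:account}, a crew $Q$ with $k$ members satisfies
\begin{equation}\label{eq:cap}
\Delta(Q)+(2M-1)(k-1)\;\le\;\Delta(Q)+\Pi(Q)\;\le\;(2M-2)k .
\end{equation}
Thus $\Delta(Q)\le2M-1-k<\Lambda$, and divisibility gives $\Delta(Q)\le0$. The imbalances sum to zero, so all of them are zero. Now~\eqref{eq:cap} gives $k\le2M-1\le b$ and $\Pi(Q)\le(2M-2)(2M-1)\le b$.

Every crew is therefore tame. By Lemma~\ref{lem:tame}, there are disjoint $b$-teams containing all $N$ sources, which is a contradiction. Since costs are integers, some agent pays at least $T+2M-1$.
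\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Let $\kappa=\lceil4M/\varepsilon\rceil$, and choose
\[
b=2M\kappa,\qquad\delta=\frac{\varepsilon}{4M},\qquad\Lambda=\kappa(B+4M)+1,\qquad h=0 .
\]
Thus $n=N$. Suppose that an assignment $S$ has $\env(S)\le B$ and $C(S)\le nT+(2M-1-\varepsilon)n$. Its average path cost lies in $[T,T+2M]$, so every path cost differs from $T$ by at most $B+2M$.

Consider a crew $Q$ with
\begin{equation}\label{eq:cheap}
\Pi(Q)<(2M-1-\varepsilon/2)\,|Q| .
\end{equation}
Lemma~\ref{lem:account}(c) gives $\varepsilon|Q|/2<2M-1$. Hence $|Q|\le\kappa\le b$ and $\Pi(Q)\le2M\kappa=b$. By Lemma~\ref{lem:account}(a),
\[
|\Delta(Q)|\le\big|C(Q)-|Q|\,T\big|+\Pi(Q)\le\kappa(B+2M)+2M\kappa<\Lambda ,
\]
so $\Delta(Q)=0$ and $Q$ is tame.

By Lemma~\ref{lem:tame}, the crews that satisfy~\eqref{eq:cheap} contain at most $\delta n$ agents in total. Counting the surcharges of the other crews, we obtain
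\[
C(S)-nT\ge(1-\delta)(2M-1-\varepsilon/2)\,n>(2M-1-\varepsilon/2-2M\delta)\,n=(2M-1-\varepsilon)\,n .
\]
This contradicts the choice of $S$.
\end{proof}

\subsection{Cap-Balance Algorithm}

We now show that the lower bounds leave almost no room. The algorithm uses the swap of~\cite{VDJ}, with the swap point chosen by a cap on the cost. Its first phase completes one agent at a time, in the spirit of McNaughton's wrap-around rule~\cite{McN}. Its second phase is a variant of \emph{DC-Balance}. Throughout this subsection, $M\ge1$ and the weights are integers in $\{0,\dots,M\}$.

Let $P$ and $P'$ be two paths of an assignment. For $0\le i\le K$, let $F_i$ follow $P$ in stages $1,\dots,i$ and $P'$ in the remaining stages. Let $G_i$ follow $P'$ in stages $1,\dots,i$ and $P$ in the remaining stages. Suppose that $U$ is an integer with $C(P')\le U<C(P)$. Since $F_0=P'$ and $F_K=P$, there is an index $i<K$ with $C(F_i)\le U<C(F_{i+1})$. We write $\mathrm{Swap}(P,P',U)=(F_i,G_i)$ for the first such index.

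\begin{lemma}\label{lem:swap}
If $(F,G)=\mathrm{Swap}(P,P',U)$, then $C(F)\le U$ and $C(G)\le C(P)+C(P')+2M-1-U$.
\end{lemma}

\begin{proof}
Together, $F_{i+1}$ and $G_i$ use each edge of $P$ once, each edge of $P'$ at most once, and at most two other edges. So $C(F_{i+1})+C(G_i)\le C(P)+C(P')+2M$. The claim follows from $C(F_{i+1})\ge U+1$.
\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A BFCMS graph and a minimum cost assignment $S^*$}
\KwOut{An assignment $S$}
$S\gets S^*$, $\tau\gets\lceil C(S^*)/n\rceil$, and mark all paths active\;
\While{some active path $P$ has $C(P)>\tau+2M-1$}{
$P'\gets$ a cheapest active path\;
Replace $P,P'$ by $(F,G)=\mathrm{Swap}(P,P',\tau+2M-1)$\;
Mark $G$ active and $F$ inactive\;
}
\While{$\env(S)>2M$}{
$P\gets$ a most expensive path, $P'\gets$ a cheapest path\;
Replace $P,P'$ by $\mathrm{Swap}\big(P,P',\lfloor(C(P)+C(P'))/2\rfloor+M\big)$\;
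}
\caption{\emph{Cap-Balance}}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For integer weights in $\{0,\dots,M\}$, Cap-Balance makes $O(nM)$ swaps and returns an assignment $S$ with
\[
\env(S)\le2M\qquad\text{and}\qquad\max_{P\in S}C(P)\le\lceil C(S^*)/n\rceil+2M-1\le\MMS(\G)+2M-1 .
\]
If $\G$ is ideal, then also $C(S)\le C(S^*)+(2M-1)n$.
\end{theorem}

\begin{proof}
In the first loop, the active paths have average cost at most $\tau$. This holds initially, and it implies $C(P')\le\tau$, so the swap is defined. Lemma~\ref{lem:swap} gives $C(G)\le C(P)+C(P')-\tau$. The number of active paths falls by one and their total cost falls by at least $\tau$, which preserves the invariant. After at most $n-1$ swaps, all paths cost at most $\tau+2M-1$.

In the second loop, let $U=\lfloor(C(P)+C(P'))/2\rfloor+M$. Since $C(P)-C(P')>2M$, we have $C(P')\le U<C(P)$. Moreover $2U\ge C(P)+C(P')+2M-1$, so both new paths cost at most $U$ by Lemma~\ref{lem:swap}. The maximum path cost therefore never increases, and it decreases within every $n$ swaps. It cannot fall below $\tau$, so the loop makes at most $2Mn$ swaps.

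Finally, $\MMS(\G)\ge\tau$ by integrality, and $n\tau=C(S^*)$ on an ideal instance.
\end{proof}

\subsection{A Note on the Parameters}

The number of agents has to grow in our reductions, unless $\mathrm{P}=\mathrm{NP}$. For fixed $n$ and $M$, a dynamic program can record the cost accumulated at each node of the current stage. It has at most $(KM+1)^n$ states per stage and solves all three problems exactly in polynomial time. The number of stages does not have to grow, but the constant $K$ that we obtain is very large and increases with $M$. We make no claim for small values of $K$.

The integer program used as a benchmark in~\cite{VDJ} minimizes cost subject to envy at most $2M$. Theorem~\ref{thm:cost} with $B=2M$ shows that its optimum is NP-hard to approximate within an additive $(2M-1-\varepsilon)n$.

\subsection{Extension to General FCMS Graphs}

The lower bounds apply to general FCMS graphs, since these include the balanced ones. Theorem~\ref{thm:alg} also extends to graphs with at least $n$ nodes per stage. There $S^*$ is found by a minimum cost flow computation, and \emph{Cap-Balance} uses only the nodes of $S^*$. The inequality $\MMS(\G)\ge\lceil C(S^*)/n\rceil$ continues to hold.

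\section{Conclusion}

The bound of $2M$ on envy was known to be necessary on instances that admit no fairer assignment. We showed that, unless $\mathrm{P}=\mathrm{NP}$, its leading constant is also necessary for efficient algorithms on instances that admit a perfectly fair assignment of minimum cost. For integer weights with fixed $M\ge2$, the same construction determines the additive approximability of the minimax share exactly. It also determines the extra cost per agent at which bounded envy can be found efficiently on ideal instances.

Two questions remain. For integer weights, we do not know whether envy $2M-1$ can be found in polynomial time whenever envy zero is possible. It would also be useful to know the best additive guarantee for each fixed number of stages, and in particular whether one value of $K$ rules out $(2-\varepsilon)M$ for all $\varepsilon>0$.

\appendix
\section*{APPENDICES}

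\section{Hardness of Finding Faithful Paths}\label{app:base}

We use the following standard form of the hardness of Label Cover. It is obtained by $u$-fold parallel repetition of the clause--variable game for 3SAT-5~\cite[Section~2]{Feige}, which gives $s=7^u$ and $d=5^u$.

\begin{theorem}[\cite{ALMSS,AS,Raz,Feige}]\label{thm:lc}
For every $\eta\in(0,1)$ there are integers $s\ge2$ and $d\ge1$ for which the following problem is NP-hard. The input consists of $m$ constraints, each on two variables and each given by a list of exactly $s$ satisfying pairs of values. Every variable occurs in at most $d$ constraints. The task is to distinguish inputs in which all constraints can be satisfied simultaneously from those in which at most $\eta m$ can.
\end{theorem}

\begin{lemma}\label{lem:base}
For every $\eta\in(0,1)$ there are $D$, $\Gamma$ and $\rho>0$ for which the following problem is NP-hard. The input is a word routing instance of depth $D$ over $\Gamma$ and a set $A$ of at least $\rho N$ sources, where the word of a source determines whether it belongs to $A$. The task is to distinguish solvable instances from those in which every family of node-disjoint faithful paths has at most $\eta|A|$ members that start in $A$.
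\end{lemma}

\begin{proof}
Take an input from Theorem~\ref{thm:lc}. An \emph{option} is a constraint together with one of its satisfying pairs. Two options of different constraints \emph{conflict} if they give different values to a common variable. The conflict graph has maximum degree at most $2ds$. Greedy edge colouring therefore partitions its edges into $q=4ds$ matchings $R_1,\dots,R_q$, some of which may be empty. Also colour the constraints greedily with $2d$ colours so that constraints with a common variable get different colours. Write $c(e)$ for the colour of constraint $e$. Let $D=2q+1$ and $\Gamma=[2d]\cup\{\#,*\}$.

\medskip\noindent\textbf{The core.}
Let $A$ have one source for each constraint $e$, with word
\[
c(e)\;\#\;c(e)\;\#\;\cdots\;\#\;c(e).
\]
For odd $j\in[D]$, let $L'_j$ be a copy of the set of options, where the letter of an option is the colour of its constraint. For $j=2i$, let $L'_j$ be a copy of the set of options in which each pair of $R_i$ is merged into a single node. All nodes of these even layers have letter $\#$. Add arcs from each source to the options of its constraint in $L'_1$, and between the images of each option in consecutive layers.

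A faithful path from $e$ begins with an option of $e$. It could change to another option only at a merged node. The other option at such a node has a colour different from $c(e)$, so the path follows the same option throughout. Conversely, every option of $e$ gives a faithful path from $e$. The paths of two options of different constraints meet if and only if the options conflict. It follows that a set of sources in $A$ can be routed on disjoint faithful paths if and only if their constraints can be satisfied simultaneously.

\medskip\noindent\textbf{Padding.}
For $j\in[D]$ and a letter $a\ne*$, let $g(j,a)$ be the number of nodes of $L'_j$ with letter $a$, minus the number of sources in $A$ whose $j$-th letter is $a$. This is nonnegative, because every constraint has $s$ options and every even layer has at least $sm/2\ge m$ nodes. Add $g(j,a)$ new sources whose word has $a$ in position $j$ and $*$ in all other positions. The total number of sources is
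\[
N=m+\sum_{j=1}^D\big(|L'_j|-m\big),\qquad\text{so that}\qquad\max_j|L'_j|\le N\le Dsm .
\]
Extend each $L'_j$ to a layer $L_j$ of size $N$ by adding new nodes with letter $*$. Add every arc between consecutive layers that has a new source or a new node as an endpoint. Condition~\eqref{eq:consistent} now holds, and we may take $\rho=1/(Ds)$.

The sources in $A$ are exactly those whose words do not contain $*$. Their faithful paths use no new nodes. Hence, if at most $\eta m$ constraints can be satisfied, at most $\eta|A|$ disjoint faithful paths start in $A$.

If all constraints can be satisfied, first route all of $A$. For each $j$ and each $a\ne*$, exactly $g(j,a)$ nodes of $L'_j$ with letter $a$ remain unused. Give one to each of the new sources created for $(j,a)$. In each layer, distribute the nodes with letter $*$ among the sources whose words have $*$ in that position. Every new source now has one node in each layer, and only one of these nodes belongs to the core. Its consecutive nodes are thus joined by arcs and form a faithful path. So the instance is solvable.
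\end{proof}

\section{Proof of Hardness of Finding Teams}\label{app:teams}

\begin{proof}[Proof of Lemma~\ref{lem:teams}]
Apply Lemma~\ref{lem:base} with $\eta=\delta/8$, and call the resulting instance the \emph{base}. In this proof $N,D,A,\rho,\omega$ refer to the base. Identify each of its layers with $[N]$, and write $\chi_j(y)$ for the letter of node $y$ in layer $j\in[D]$. To treat layer $0$ in the same way, put $\chi_0(y)=\omega_0(y)=\omega(y)$. More generally, the $0$-th letter of a word will mean the whole word. Set
\[
r=\big\lceil\max\{8b,8/\delta\}/\rho\big\rceil,\qquad\mu=r|A|/N\ge\max\{8b,8/\delta\}.
\]

\medskip\noindent\textbf{The new instance.}
Every layer is a copy of $[N]^r$. The source layer is followed by layers $(t,j)$, for $t\in[r]$ and $0\le j\le D$, in lexicographic order. The layers $(t,0),\dots,(t,D)$ form \emph{round} $t$. The arcs into a layer $(t,0)$ join each tuple in the preceding layer to the same tuple. For $j\ge1$, there is an arc from $z$ in layer $(t,j-1)$ to $z'$ in layer $(t,j)$ if the tuples agree outside coordinate $t$ and the base has an arc from $z_t$ in layer $j-1$ to $z'_t$ in layer $j$. Each round thus consists of $N^{r-1}$ disjoint copies of the base graph.

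For $z\in[N]^r$ and $0\le t\le r$, let
\[
\sigma_t(z)=\big(\omega(z_{t+1}),\dots,\omega(z_r)\big).
\]
The letter of node $z$ in layer $(t,j)$ is $(\chi_j(z_t),\sigma_t(z))$. The word of source $x$ has $(\omega_j(x_t),\sigma_t(x))$ in position $(t,j)$. Condition~\eqref{eq:consistent} follows from the same condition for the base. The depth $r(D+1)$ and the alphabet depend only on $b$ and $\delta$, and the instance has polynomial size.

\medskip\noindent\textbf{Completeness.}
Suppose that the base is solvable, and fix a solution. From source $x$, move coordinate $t$ during round $t$ along the solution path of $x_t$. Each step is a bijection of $[N]^r$, so the resulting paths are disjoint. Coordinates $t+1,\dots,r$ still have their original values during round $t$, so the paths are faithful.

\medskip\noindent\textbf{Soundness.}
Suppose that at most $\eta|A|$ disjoint faithful paths of the base can start in $A$. Consider a $b$-team of the new instance with source set $X_0$. Call round $t$ \emph{clean} for this team if none of its layers is excused and
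\[
|\sigma_{t-1}(X_0)|=|\sigma_t(X_0)|,
\]
where both sides count distinct values. Since $\sigma_{t-1}(x)=(\omega(x_t),\sigma_t(x))$, the numbers $|\sigma_t(X_0)|$ are non-increasing in $t$. They are at most $b$, and at most $b$ layers are excused. So all but at most $2b$ rounds are clean.

Fix a clean round $t$. Deleting the first component is then a bijection from $\sigma_{t-1}(X_0)$ to $\sigma_t(X_0)$. Hence there is a function $\varphi$ with $\omega(x_t)=\varphi(\sigma_t(x))$ for all $x\in X_0$. By (T1), every node $z$ of the team in layer $(t,j)$ satisfies $(\chi_j(z_t),\sigma_t(z))=(\omega_j(x_t),\sigma_t(x))$ for some $x\in X_0$. Therefore
\begin{equation}\label{eq:forced}
\chi_j(z_t)\text{ is the $j$-th letter of }\varphi(\sigma_t(z))\qquad(0\le j\le D).
\end{equation}
By (T2), the nodes of the team in this round split into $|X_0|$ disjoint paths. Each path stays in one copy of the base, so $\sigma_t$ has a constant value $\sigma$ along it. By~\eqref{eq:forced} with $j=0$, the path starts at a base source with word $\varphi(\sigma)$. By~\eqref{eq:forced} with $j\ge1$, it spells that word. It is thus a faithful path in its copy of the base.

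Membership in $A$ is determined by the word. So (T1) for layer $(t,0)$ shows that exactly $|\{x\in X_0:x_t\in A\}|$ of these paths start in $A$.

Now take any family of pairwise disjoint $b$-teams, and let $Y$ be the set of their sources. Put $f(x)=|\{t\in[r]:x_t\in A\}|$. We count the faithful paths from $A$ found above, over all teams and all their clean rounds. There are at least $\sum_{x\in Y}\max\{f(x)-2b,0\}$ of them. They are node-disjoint, so each of the $rN^{r-1}$ copies of the base contains at most $\eta|A|$. Hence
\begin{equation}\label{eq:count}
\sum_{x\in Y}\max\{f(x)-2b,\,0\}\le rN^{r-1}\eta|A|=\eta\mu N^r .
\end{equation}

For uniformly random $x\in[N]^r$, the variable $f(x)$ is binomial with mean $\mu$ and variance at most $\mu$. By Chebyshev's inequality, at most $(4/\mu)N^r\le\delta N^r/2$ tuples have $f(x)<\mu/2$. Every other member of $Y$ contributes at least $\mu/2-2b\ge\mu/4$ to~\eqref{eq:count}, so there are at most $4\eta N^r=\delta N^r/2$ of those. In total $|Y|\le\delta N^r$, as required.
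\end{proof}

\section{Proof that the Constructed Graph is Metric}\label{app:metric}

Partition the nodes of the graph of Section~\ref{sec:construction} into \emph{cells}. Each non-idle lane is a cell, and the idle lanes of a block together form one cell. Edges within a cell have weight $0$ or $1$, and those in the same cell and step have equal weight. An edge between different cells has weight $H$ if it is regular and $M$ otherwise. Whether it is regular depends only on the two cells.

Suppose that a path $R$ joins the endpoints of an edge $e$ and has smaller weight than $e$. If $e$ lies within a cell, its weight is at most $1\le H$, so $R$ cannot leave the cell. But $R$ must cross the step of $e$, and it does so on an edge of the same weight as $e$. This is a contradiction.

If $e$ joins different cells, then $R$ uses at least one edge between cells. It cannot use two, since $2H\ge M$. Its only such edge therefore joins the same two cells as $e$ and has the same weight as $e$. This is again a contradiction, so the graph is metric. \qed

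\end{document}
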